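# Subsampling and maximal correlation for Neyman–Scott and repulsive Gibbs point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling estimators of moments for marked point processes have been justified under a maximal correlation mixing condition, which was expected to hold for Poisson cluster processes. We consider stationary Neyman–Scott processes with finite mean cluster size. We prove that subsampling is consistent for all bounded statistics and all displacement laws if and only if some binomial thinning of the cluster size has hazard rate at least a constant times $k^{-1/2}$. In that case a finite-sample variance bound holds uniformly over displacement laws. For mixed Poisson sizes, the same condition is necessary and sufficient for maximal correlation mixing under all displacement laws.

The threshold is already visible with Gaussian displacements. If the size is Poisson with a Weibull mean of shape $a\le1$, the process is mixing for $a\ge1/2$, while for $a<1/2$ any two balls have maximal correlation one. For Gibbs processes with a pair potential $v\ge0$ and activity $\lambda$ such that $\lambda\int(1-e^{-v})<e$, we obtain the variance bound, volume-free mixing, and an exponential inequality for bounded statistics.

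*AMS 2020 subject classifications:* primary 62M30; secondary 60G55, 62G09.

*Keywords and phrases:* Cluster processes, Hardy inequality, mixing, Strauss process, subsampling, variance estimation.

## 1 Introduction

Let $N$ be a stationary point process on $\mathbf R^d$, observed in a large convex region, possibly together with the values of a random field $Z$ at its points. The variance of a complicated statistic of such data can rarely be calculated. Subsampling estimates it by recomputing the statistic on translates of a smaller region.

Politis and Sherman (2001) proved $L_2$ consistency of this method for general statistics. They assumed that $Z$ is strongly mixing and independent of $N$, and that $N$ satisfies the maximal correlation condition (1) below. They left (1) unverified for the two principal non-Poisson models. For the Strauss process they could quote only strong mixing (Jensen, 1993). For Poisson cluster processes they expected (1) to hold because of a Markov property.

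Later work has relied mainly on strong mixing bounds that grow with the volumes of the regions; see Waagepetersen and Guan (2009), Poinas et al. (2019), Biscio and Waagepetersen (2019), and Shiotani and Yoshida (2024). For a Neyman–Scott process with displacement $V$, the usual argument counts the clusters that meet two regions. For regions whose side and separation are both $l$, it gives a bound of order $l^dP(|V|\ge l/2)$. This is adequate for Gaussian displacements, but not for heavy-tailed ones such as the Cauchy. Volume-free bounds are known for some lattice models (Peyre, 2010) and for Poisson integer autoregressions (Bradley, 2015).

The present paper identifies exactly the cluster size laws for which subsampling works whatever the displacement law. For mixed Poisson sizes, these are also exactly the laws for which (1) always holds. For Weibull tails the boundary is $e^{-\sqrt k}$, and the expectation of Politis and Sherman fails even for Gaussian clusters whose size has all moments. We also prove (1), in a volume-free form, for repulsive pair potentials of any range throughout the uniqueness regime of Michelen and Perkins (2023).

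Several ideas come from elsewhere. Maximal correlation is reduced to a Lévy measure in Chang and Chen (2024). It is related to Poincaré inequalities, for Gaussian noise, in Klartag and Ordentlich (2024). The tail $e^{-\sqrt k}$ is a known threshold for Poisson sampling in queueing theory (Asmussen et al., 1999). Our Gibbs argument combines a perturbed form of the Michelen–Perkins recursion with the principle of Caputo and Salez (2024) that Lipschitz contraction yields Hölder-type inequalities.

Section 2 sets out the dependence conditions and the estimators. Section 3 contains the main theorems, Section 4 their consequences for estimation, and Section 5 some examples. All theorems are proved in Section 6.

## 2 Dependence conditions and subsample averages

### 2.1 Mixing and a variance inequality

We write $|x|$ for the sup-norm of a vector and $|A|$ for the volume of a set. Distances are in the sup-norm, and multiple points are allowed. Let $N_A$ be the restriction of $N$ to $A$. Let $\rho(A_1,A_2)$ be the supremum of $Corr(f,g)$ over square-integrable functions $f$ of $N_{A_1}$ and $g$ of $N_{A_2}$. Put

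$$\rho^*(r)=\sup\{\rho(A_1,A_2): A_1,A_2\text{ Borel, at distance at least }r\}.$$

Let $\rho_N(r;u)$ be the same supremum restricted to compact convex sets of volume at most $u$ that are translates of each other. Let $\alpha_Z(r;u)$ be the strong mixing coefficient of $Z$ over such pairs. The assumptions of Politis and Sherman are

$$\rho_N(l;l^d)\to0\quad\text{as }l\to\infty, \tag{1}$$

$$\alpha_Z(l;l^d)\to0\quad\text{as }l\to\infty. \tag{2}$$

Clearly $\rho^*(r)\to0$ implies (1).

A *packing* is a finite family of bounded Borel sets $A_i$ with weights $w_i\ge0$ such that $\sum_iw_i1_{A_i}\le1$. We shall be interested in the inequality

$$Var\Big(\sum_iw_if_i\Big)\le\kappa\sum_iw_i\,Var(f_i), \tag{3}$$

required for all packings and all square-integrable functions $f_i$ of $N_{A_i}$. A Poisson process satisfies (3) with $\kappa=1$. No separation between the sets is involved.

### 2.2 Regions and averages

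Fix a compact convex set $K\subset[0,1]^d$ with nonempty interior. The data are observed in $K_n=nK$. For $c\in(0,1)$, put $b=cn$ and $B=bK$. The translates $B+y$ contained in $K_n$ are those with $y\in Y=(n-b)K$. Set

$$m=|Y|/|B|=(c^{-1}-1)^d.$$

A statistic $h$ is any measurable function of the data in $B$. Its replicate $h(B+y)$ is computed from the data in $B+y$, shifted back to $B$. The subsampling estimator of $Eh(B)$ is

$$\bar h=|Y|^{-1}\int_Yh(B+y)\,dy.$$

It is unbiased by stationarity. We call subsampling *universally consistent* for $N$ if

$$\sup_{0\le h\le1}Var(\bar h)\to0\quad\text{whenever }c\to0\text{ and }cn\to\infty,$$

where the supremum is over statistics of $N$ alone.

## 3 Cluster and Gibbs processes

### 3.1 A necessary and sufficient condition

A Neyman–Scott process starts from a Poisson process of parents with intensity $\lambda$. Each parent $x$ is independently replaced by the points $x+V_1,\dots,x+V_M$. The displacements $V_j$ are independent with law $F$, and are independent of the size $M$. We call $M$ *mixed Poisson* if it is Poisson given a random mean $\Gamma$; then $N$ is a shot-noise Cox process.

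Let $M_p$ be Binomial$(M,p)$ given $M$. Our condition is that, for some $p\in(0,1]$ and $C<\infty$,

$$P(M_p\ge k)\le C\sqrt k\;P(M_p=k)\quad\text{for all }k\ge1. \tag{H}$$

**Theorem 1:** *Fix $d$, $K$, $\lambda$ and a size law with $0<EM<\infty$. The following are equivalent.*

*(a) Condition (H) holds.*

*(b) There is a $\kappa$ such that (3) holds for every displacement law $F$.*

*(c) Subsampling is universally consistent for every $F$.*

*Under (H) one may take $\kappa=2+4C^2/p$. If (H) fails, universal consistency fails for some $F$ with a $C^\infty$ density. This $F$ can be chosen arbitrarily close in total variation to any prescribed law with such a density.*

*If $M$ is mixed Poisson, (a)–(c) are also equivalent to each of the following.*

*(d) Condition (1) holds for every $F$.*

*(e) $\rho^*(r)\to0$ for every $F$.*

*For mixed Poisson $M$ satisfying (H), and all $r>0$,*

$$\rho^*(r)\le2Cp^{-1/2}\,P(|V|\ge r/2)^{1/2}. \tag{4}$$

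Thus there is no intermediate behaviour. Either subsampling has variance $O(c^d)$ uniformly in $F$ (see Theorem 4), or it is inconsistent for some $F$. The statistic that witnesses inconsistency is the indicator that a scan statistic exceeds a threshold.

### 3.2 Gaussian displacements

The laws $F$ constructed for Theorem 1 are heavy-tailed. This cannot be avoided, because the counting bound of Section 1 gives universal consistency whenever $l^dP(|V|\ge l)\to0$. Condition (1) is more fragile, and it breaks down at the same threshold in the most familiar model.

**Theorem 2:** *Let $F$ be standard Gaussian. Let $M$ be mixed Poisson with $P(\Gamma>x)=\exp(-x^a)$, where $0<a\le1$.*

*(a) If $a\ge1/2$, then (H) and (4) hold, and hence so does (1).*

*(b) If $a<1/2$, then $\rho(A_1,A_2)=1$ for any two balls $A_1,A_2$. In particular, $\rho_N(l;l^d)=1$ for every $l>0$.*

### 3.3 Repulsive Gibbs processes

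Let $v:\mathbf R^d\to[0,\infty]$ be a measurable even pair potential, and let $\lambda$ be the activity. Assume that

$$0<\Lambda:=\lambda\int(1-e^{-v(x)})\,dx<e. \tag{5}$$

Under (5) there is a unique infinite-volume Gibbs process (Michelen and Perkins, 2023, Theorem 1). Being unique, it is stationary and has a trivial tail $\sigma$-algebra.

Let $S_j$ be the random walk started at $0$ with step density $\lambda(1-e^{-v})/\Lambda$. Put

$$\gamma=(\Lambda/e)^{1/2},\qquad\epsilon(r)=\Lambda\sum_{j\ge1}\gamma^{j-1}P(|S_j|\ge r)^{1/2}.$$

Then $\epsilon(0)=\Lambda/(1-\gamma)$ and $\epsilon(r)\to0$. The decay is exponential if $v$ has finite range.

**Theorem 3:** *Assume (5). Then $\rho^*(r)\le\epsilon(r)$ for $r>0$, and (3) holds with $\kappa=1+\epsilon(0)$. Moreover, let $\kappa'=2+\epsilon(0)$. For every packing and all functions $f_i$ of $N_{A_i}$ with values in $[0,1]$,*

$$E\exp\Big(\frac1{\kappa'}\sum_iw_if_i\Big)\le\prod_i\big(Ee^{f_i}\big)^{w_i/\kappa'}. \tag{6}$$

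For a Poisson process, (6) with $\kappa'=1$ is Finner's (1992) inequality. Theorem 3 covers Strauss and hard-core processes satisfying (5). For finite-range potentials, volume-dependent mixing bounds were obtained by Michelen and Perkins (2022). Uniqueness is known beyond (5) for particular potentials (see Göbel et al., 2026), but we do not treat that range.

## 4 Moment and variance estimation

Let $S$ be a statistic and $\tau_b$ any normalization. Put $t(B)=\tau_b\{S(B)-ES(B)\}$ and $\theta_b=Et^2(B)$. The subsampling variance estimator is

$$\hat\theta=\tau_b^2\,|Y|^{-1}\int_Y\{S(B+y)-\bar S\}^2dy=\overline{t^2}-\bar t^{\,2}.$$

**Theorem 4:** *Let $N$ be stationary and satisfy (3).*

*(a) For statistics of $N$ alone with the indicated moments finite, and for all $n$ and $c$,*

$$Var(\bar h)\le\frac\kappa m\,Var\,h(B),\qquad E(\hat\theta-\theta_b)^2\le\frac{5\kappa}m\,Et^4(B).$$

*(b) If (6) holds and $h$ is a statistic of $N$ with values in $[0,1]$, then for $0<x\le1/4$,*

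$$P(|\bar h-Eh(B)|\ge x)\le2\exp(-2mx^2/\kappa').$$

*(c) If the marks come from a measurable stationary field $Z$ independent of $N$, then for $\delta>0$,*

$$Var(\bar h)\le\frac{\kappa+4^d/|K|}m\,Var\,h(B)+8\,\alpha_Z(b;b^d)^{\delta/(2+\delta)}\|h(B)\|_{2+\delta}^2.$$

*Consequently, Theorems 1 and 2 of Politis and Sherman (2001) remain true when (1) is replaced by (3), with their other assumptions, including (2), unchanged.*

Suppose in (a) that $Et^4(B)$ is bounded and $\theta_b-\theta=O(1/b)$. The choice $c=n^{-2/(d+2)}$ then gives mean squared error $O(n^{-2d/(d+2)})$. Politis and Sherman conjectured this choice to be optimal for mean-like statistics; see Nordman and Lahiri (2004) for lattice data. We claim only the upper bound.

## 5 Some examples

**Laws satisfying (H).** The Poisson, negative binomial and logarithmic laws have hazard rates bounded below, so (H) holds with $p=1$. It also holds with $p=1$ when $P(M\ge k)=\exp(-k^a)$ and $a\ge1/2$. Every bounded size satisfies (H) with $p=1/2$. In particular, Theorem 4(a) applies to the Thomas, Matérn and Cauchy cluster processes, with a constant that depends only on the mean cluster size.

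**Laws violating (H).** Iterating (H) shows that $P(M_p\ge k)=O(e^{-2\sqrt k/C})$. Hence $Ee^{s\sqrt M}<\infty$ for some $s>0$. This excludes Pareto tails, lognormal tails, and Weibull tails with $a<1/2$.

A light tail is not sufficient. Suppose the support of $M$ is an infinite sequence $j_i$ with $j_{i+1}/j_i\to\infty$, and take $k=j_i+1$. The event $M_p\ge k$ forces $M\ge j_{i+1}$. Given the latter, $P(M_p\le k)$ is exponentially small in $j_{i+1}$. So (H) fails for every $p$.

**The mixed Poisson assumption.** It cannot be dropped from (d) and (e). Let $M\equiv2$, which satisfies (H). Let $F$ have masses $p_k\propto1/k!$ at $v_0=0$ and $v_k=(2\cdot k!,0,\dots,0)$, $k\ge1$. Almost surely, two points are siblings exactly when their difference lies in $\mathbf Z^d$.

Put $l=k!$, $A_1=[0,l]^d$ and $A_2=A_1+v_k$. In the central cube of side $l/2$ of $A_i$, count the points with no sibling in $A_i$. To leading order, only pairs with displacements $v_k$ and $v_j$, $j<k$, contribute. The two counts have variances asymptotic to $4\lambda p_k(l/2)^d$ and covariance asymptotic to half of this. Thus (1) fails, although subsampling is universally consistent.

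## 6 Technical proofs

We begin with three lemmas. The first two assume (H), and we write $D=4C^2/p$. Taking $k=1$ in (H) shows that $C\ge1$.

**Lemma 1:** *If $f$ is bounded, $f(0)=0$ and $q\in[0,1]$, then*

$$E\big(E[f(M_q)\mid M]\big)^2\le Dq\,Ef(M_q)^2.$$

**Proof:** The claim is trivial for $q\ge p$. Otherwise put $T=M_p$ and $s=q/p$, and realize $M_q$ as a thinning of $T$. Let $\varphi(k)=Ef(X_k)$, where $X_k$ is Binomial$(k,s)$, and let $\nabla\varphi(k)=\varphi(k)-\varphi(k-1)$. Since $\varphi(0)=0$, condition (H) gives

$$E\varphi(T)^2=\sum_{k\ge1}\{\varphi(k)^2-\varphi(k-1)^2\}P(T\ge k)\le2C\,E\big[\sqrt T\,|\varphi(T)\nabla\varphi(T)|\big].$$

By the Cauchy–Schwarz inequality we obtain the Hardy inequality

$$E\varphi(T)^2\le4C^2E[T\,\nabla\varphi(T)^2].$$

Next, $\nabla\varphi(k)=sE[f(X_{k-1}+1)-f(X_{k-1})]$, so that

$$Cov(f(X_k),X_k)=k(1-s)\nabla\varphi(k).$$

As $Var(X_k)=ks(1-s)$, it follows that $k\nabla\varphi(k)^2\le s(1-s)^{-1}Var\,f(X_k)$. Therefore

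$$(1-s)E\varphi(T)^2\le4C^2s\,\{Ef(M_q)^2-E\varphi(T)^2\}.$$

Since $1-s+4C^2s\ge1$, we get $E\varphi(T)^2\le4C^2s\,Ef(M_q)^2$. Finally, $E[f(M_q)\mid M]=E[\varphi(T)\mid M]$, and Jensen's inequality applies. □

**Lemma 2:** *Consider one cluster with a fixed parent $x$. Let $u_i$ be a bounded function of its points in $A_i$ that vanishes when there are none, and put $q_i=F(A_i-x)$.*

*(i) For a packing, $E(\sum_iw_iu_i)^2\le(2+D)\sum_iw_iEu_i^2$.*

*(ii) If $M$ is mixed Poisson and $A_1\cap A_2=\emptyset$, then $|Eu_1u_2|\le\{D\min(q_1,q_2)\}^{1/2}\|u_1\|_2\|u_2\|_2$.*

**Proof:** Given $M$ and the number $X_i$ of points in $A_i$, those points are independent with a law that does not depend on $M$. So $E[u_i\mid M,X_i]$ is a function of $X_i$ that vanishes at $0$. Lemma 1 gives

$$\|E[u_i\mid M]\|_2\le(Dq_i)^{1/2}\|u_i\|_2. \tag{7}$$

For (ii), $u_1$ and $u_2$ are independent given $\Gamma$, and $E[u_i\mid\Gamma]=E[E[u_i\mid M]\mid\Gamma]$. Apply the Cauchy–Schwarz inequality, and then (7) to the factor with the smaller $q_i$.

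For (i), note that $\sum_iw_iq_i\le1$. Hence (7) implies

$$E\Big(\sum_iw_iE[u_i\mid M]\Big)^2\le D\Big(\sum_iw_iq_i^{1/2}\|u_i\|_2\Big)^2\le D\sum_iw_iEu_i^2.$$

It remains to bound the conditional variance given $M$. Suppose that $g_i$ is constant off $A_i-x$, and let $V,V'$ be independent with law $F$. The indices with $g_i(V)\ne g_i(V')$ have total weight at most $2$. Thus

$$Var\sum_iw_ig_i(V)=\tfrac12E\Big(\sum_iw_i\{g_i(V)-g_i(V')\}\Big)^2\le2\sum_iw_iVar\,g_i(V).$$

Given $M$, reveal $V_1,\dots,V_M$ in turn. Conditionally on the past, the $j$th martingale difference of $u_i$ is such a function of $V_j$. Summing over $j$ gives

$$Var\Big(\sum_iw_iu_i\,\Big|\,M\Big)\le2\sum_iw_iVar(u_i\mid M),$$

and (i) follows. □

**Lemma 3:** *If $X$ is Binomial$(j,q)$ with $0<q<1$, and $k\ge1$, then*

$$\min\{P(X\ge k),P(X<k)\}\le5\sqrt k\,P(X=k).$$

**Proof:** We may assume $k\le j$. Let $r_i=P(X=i+1)/P(X=i)$ and $s=\lceil\sqrt k\rceil$. The sequence $(i+1)r_i$ is decreasing.

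If $r_k\le1$, then $r_{k+i}\le(k+1)/(k+1+i)$. Bound the first $s$ terms of $P(X\ge k)$ by $P(X=k)$, and the rest by a geometric series. This gives

$$P(X\ge k)\le\{s+(k+1+s)/s\}P(X=k).$$

If $r_k>1$, then $1/r_{k-i}\le1-i/(k+1)$. In the same way, $P(X<k)\le\{s+(k+1)/s\}P(X=k)$. Both factors are at most $5\sqrt k$. □

### Proof of Theorem 1

*(a) implies (b).* The clusters form a Poisson process, with intensity measure $\mu$, say. For square-integrable functions $f,g$ of this process, Theorem 1.1 of Last and Penrose (2011) states that

$$Cov(f,g)=\sum_{j\ge1}\frac1{j!}\int f^{(j)}g^{(j)}\,d\mu^j. \tag{8}$$

Here $f^{(j)}(c_1,\dots,c_j)$ is the expected $j$-fold difference of $f$ under insertion of the clusters $c_1,\dots,c_j$.

Let $f_i$ be a bounded function of $N_{A_i}$. Then $f_i^{(j)}$ depends on $c_1$ only through its points in $A_i$, and vanishes if there are none. Fix $c_2,\dots,c_j$ and the parent of $c_1$, and apply Lemma 2(i). Integrating and summing over $j$ gives (3) with $\kappa=2+D$. Approximation in $L_2$ removes the boundedness.

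*(a) implies (4) and (e) for mixed Poisson $M$.* If $A_1$ and $A_2$ are at distance at least $r$, every parent is at distance at least $r/2$ from one of them. So $\min(q_1,q_2)\le P(|V|\ge r/2)$. Lemma 2(ii), (8) and the Cauchy–Schwarz inequality give the bound in (4) for bounded sets and functions. Martingale convergence extends it to all Borel sets.

*(b) implies (c).* This is Theorem 4(a), whose proof below uses only (3).

*(e) implies (d), and (d) implies (c).* The first implication is immediate. For the second, note that $B\subset[0,b]^d$. The proportion of pairs $(y,y')\in Y^2$ for which $B+y$ and $B+y'$ are at distance less than $b$ is therefore at most

$$(4b)^d/|Y|=4^d/(|K|m). \tag{9}$$

Hence $Var(\bar h)\le4^d/(|K|m)+\rho_N(b;b^d)$ whenever $0\le h\le1$.

*(c) implies (a).* Suppose that (H) fails for every $p$. Starting from any law $F_1$ with a smooth density, we construct laws $F_2,F_3,\dots$ whose limit violates universal consistency. Choose $\sigma>0$ such that $K$ contains a cube of side $2\sigma$. Let $U$ have a smooth density supported in $[0,1]^d$. Put $c_0=\exp(-2\cdot8^d)$.

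**Step 1: the law $F_k$.** Put $J=\lceil2k/\sigma\rceil$ and $\nu=J^d$. Take $q\in(0,1/\nu)$, as small as Step 3 requires in view of the earlier stages. Since (H) fails for $p=q$, there is an $L$ such that

$$5\sqrt L\,P(M_q=L)\le\frac{P_L}{2\nu},\qquad P_L:=P(M_q\ge L)>0. \tag{10}$$

We can take $L$ arbitrarily large, because $P(M_q=L)>0$ whenever $P_L>0$. Let $b$ be the least integer with $\lambda P_L(kb)^d\ge1$, and put $n=kb$. Take $L\ge2$ so large that $b\ge\max(k,1/\sigma)$. Then

$$1\le\lambda P_Ln^d\le2^d.$$

Call the $\nu$ vectors $\sigma bz$, $z\in\{1,\dots,J\}^d$, *sites*. For $\eta\in(0,1]$ to be chosen, set

$$F_k=(1-\nu q)F_{k-1}+q\sum_{\text{sites }s}\mathrm{Law}(s+\eta U).$$

Let $h$ be the indicator that $B$ contains $L$ points lying in one closed cube of side $\eta$.

**Step 2: $\bar h$ fluctuates under $F_k$.** Let $X_s$ be the number of offspring that a cluster sends to site $s$. Each $X_s$ is distributed as $M_q$. Conditioning on $M$, Lemma 3 and (10) give

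$$P(X_s\ge L>X_{s'})\le P_L/(2\nu).$$

Call a cluster *full* if every $X_s\ge L$, and *active* if some $X_s\ge L$. By a union bound,

$$P(\text{full})\ge P_L/2,\qquad P(\text{active})\le3P_L/2.$$

Suppose a full cluster has its parent $x$ in $[-n-\sigma b,-\sigma b]^d$. The points $x+s$ form a grid of spacing $\sigma b\ge1$ that extends over $[0,n-\sigma b]^d$. Every $B+y\subset K_n$ contains a cube of side $2\sigma b$, and so contains $x+s+[0,1]^d$ for some site $s$. Then $\bar h=1$. Consequently

$$P(\bar h=1)\ge1-e^{-1/2}\ge c_0.$$

The parents $x$ for which some $x+s+[0,1]^d$ meets $K_n$ lie in a cube of side $4n$. With probability at least $c_0$, none of them has an active cluster.

Realize the processes for all $\eta\in[0,1]$ with the same parents, mixture labels, $F_{k-1}$-displacements and variables $U$. At $\eta=0$ there are finitely many points in $[-1,n]^d$. Almost surely two of them coincide only if they have the same parent and the same site. Hence we can choose $\eta>0$ so that, with probability at least $1-c_0/2$, any two points of $K_n$ within distance $\eta$ share their parent and site.

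When both of these events occur, $\bar h=0$. Thus $P(\bar h=0)\ge c_0/2$.

**Step 3: passage to the limit.** Attach the index $k$ to the quantities of stage $k$. Choose the $q_j$ successively so small that, for every $k\ge2$,

$$\sum_{j>k}\nu_jq_j\le\frac{c_0}{8\lambda\,EM\,n_k^d}.$$

We can also make $\sum_{j\ge2}\nu_jq_j$ as small as we wish. Then $F_k$ converges in total variation to a law $F$ arbitrarily close to $F_1$. The sites tend to infinity with $k$, so $F$ has a smooth density.

Couple the displacements under $F$ and $F_k$ optimally. The expected number of offspring whose two displacements differ, and which fall in $K_{n_k}$ under at least one of them, is at most $c_0/4$. So under $F$ the average $\bar h$ of stage $k$ takes each of the values $0$ and $1$ with probability at least $c_0/4$. Its variance is at least $c_0/8$, although $c=1/k\to0$ and $b_k\to\infty$. □

### Proof of Theorem 2

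*(a)* We have

$$P(M\ge k)=\int_0^\infty\frac{x^{k-1}e^{-x-x^a}}{(k-1)!}dx,\qquad kP(M=k)=\int_0^\infty ax^a\,\frac{x^{k-1}e^{-x-x^a}}{(k-1)!}dx.$$

Let $T$ have density proportional to $x^{k-1}e^{-x-x^a}$. Since $x^a\le1+x$, the normalizing integral is at least $e^{-1}2^{-k}(k-1)!$. Therefore

$$P(T\le k/30)\le e(2e/30)^k\le1/2.$$

The hazard rate of $M$ at $k$ equals $aET^a/k$, which is thus at least $k^{-1/2}/120$. This is (H) with $p=1$.

*(b)* We construct two linear statistics whose large values are caused by the same cluster. Write $|x|_2$ for the Euclidean norm and $\phi$ for the Gaussian density.

**Step 1: test functions.** Let $C_0^2$ be the Banach space of $C^2$ functions that vanish at infinity together with their first two derivatives. The functions $g*\phi$, with $g$ bounded and supported in a given ball, are dense in $C_0^2$.

Indeed, a continuous functional $\mathcal T$ on $C_0^2$ is a sum of derivatives of finite measures. If it annihilates these functions, the real-analytic function $y\mapsto\mathcal T(\phi(\cdot-y))$ vanishes on the ball, and hence everywhere. Taking Fourier transforms gives $\mathcal T=0$.

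A dense subspace meets every closed affine subspace of finite codimension in a dense set. So there are bounded $g_i$, supported in $A_i$, such that $G_i=g_i*\phi$ has the same value, gradient and Hessian at $0$ as $\exp(-|x|_2^2)$, and is as close to it in $C_0^2$ as we wish. Thus, for some $c_1>0$,

$$G_i(x)=1-|x|_2^2+o(|x|_2^2)\ \text{ near }0,\qquad G_i(x)\le1-c_1\min(|x|_2^2,1)\ \text{ for all }x.$$

The $G_i$ are also integrable. For each of $G=G_1$, $G_2$ and $\min(G_1,G_2)$, Laplace's method gives, as $k\to\infty$,

$$\lambda\int P(\Gamma G(x)>k)\,dx\sim\psi(k):=\lambda(\pi/a)^{d/2}k^{-ad/2}e^{-k^a}. \tag{11}$$

The contribution from outside any neighbourhood of $0$ is $o(\psi(k))$. Since $a<1/2$,

$$\psi(k+O(\sqrt k))\sim\psi(k),\qquad\psi(k-u\sqrt k)\le\text{const.}\,e^u\psi(k), \tag{12}$$

the inequality holding for $0\le u\le1+\sqrt k/2$ and large $k$.

**Step 2: one cluster.** Let $Y_i$ be the sum of $g_i$ over a cluster. Let $\mu$ be the intensity measure of the clusters, and put $q(x)=F((A_1\cup A_2)-x)$. Given the parent $x$ and $\Gamma$, the variable $Y_i$ is a Poisson integral of a bounded function. Its mean is $\Gamma G_i(x)$ and its variance is $O(\Gamma q(x))$. We claim that

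$$\mu(Y_1>k)\sim\mu(Y_2>k)\sim\mu(\min(Y_1,Y_2)>k)\sim\psi(k). \tag{13}$$

Fix a large integer $R$. Suppose that $G_1(x),G_2(x)\ge1/2$ and $\Gamma\min_iG_i(x)>k+R\sqrt k$. Chebyshev's inequality shows that both $Y_i$ exceed $k$ with conditional probability $1-O(R^{-2})$. By (11) and (12), letting $R\to\infty$ gives the lower bound in (13).

For the upper bound, split the event $\{Y_i>k\}$ into four parts.

1. The part with $\Gamma G_i(x)>k-R\sqrt k$ has measure at most $(1+o(1))\psi(k)$.

2. The part with $\Gamma q(x)>2k$ has measure at most $\lambda\int\exp\{-(2k/q(x))^a\}dx=O(e^{-(2k)^a})=o(\psi(k))$. From now on assume $\Gamma q(x)\le2k$.

3. For an integer $u$ with $R\le u\le\sqrt k/2$, consider the slice $k-(u+1)\sqrt k<\Gamma G_i(x)\le k-u\sqrt k$. There Bernstein's inequality bounds the conditional probability of $Y_i>k$ by $e^{-c_2u^2}$, for a constant $c_2>0$. By (11) and (12), these slices contribute at most const. $\psi(k)\sum_{u\ge R}e^{u-c_2u^2}$.

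4. On the remainder, $\Gamma G_i(x)\le k/2$. The conditional probability is at most
$$\min\{e^{-c_2k/4},\Gamma q(x)\}\le e^{-c_2k/8}\{\Gamma q(x)\}^{1/2},$$
whose integral is $o(\psi(k))$.

Letting $R\to\infty$ proves (13).

**Step 3: the whole process.** The statistic $N(g_i)=\int g_i\,dN$ is bounded above by the compound Poisson sum of the positive parts of the $Y_i$. A distribution whose tail is asymptotically proportional to $\psi$ is subexponential (Pitman, 1980). A compound Poisson sum with nonnegative subexponential jumps has a tail equivalent to that of its jump intensity (Embrechts et al., 1979). Hence

$$P(N(g_i)>k)\le(1+o(1))\psi(k).$$

On the other hand, a cluster with $\min(Y_1,Y_2)>k+\sqrt k$ exists with probability $(1+o(1))\psi(k)$. The clusters without this property are independent of those with it. With probability tending to one, they contribute more than $-\sqrt k$ to both statistics. Therefore

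$$P(N(g_1)>k,\;N(g_2)>k)\ge(1-o(1))\psi(k).$$

The correlation between the indicators of $N(g_1)>k$ and $N(g_2)>k$ thus tends to one. □

### Proof of Theorem 3

We first consider the Gibbs process on a bounded Borel set $W$ with an arbitrary activity function $\zeta_0:W\to[0,\lambda]$. For a function $U$ of finite configurations, put

$$\ell(U)=\sup_{\xi,x}|U(\xi+\delta_x)-U(\xi)|.$$

If $\ell(U)<\infty$, then $U$ has all exponential moments, because $N(W)$ does. For $\zeta:W\to[0,\lambda]$, define

$$\Xi_U(\zeta,\xi)=\sum_{k\ge0}\frac1{k!}\int_{W^k}\exp\Big\{U\Big(\xi+\sum_j\delta_{y_j}\Big)-\sum_{i<j}v(y_i-y_j)\Big\}\prod_j\zeta(y_j)\,dy.$$

Write $\zeta^\xi(y)=\zeta(y)\exp\{-\sum_{x\in\xi}v(y-x)\}$, and $\zeta^x$ when $\xi=\delta_x$. For $A\subset W$ and a configuration $\xi$ in $A$, set

$$T_AU(\xi)=\log\frac{\Xi_U(\zeta,\xi)}{\Xi_0(\zeta,\xi)},\qquad\zeta=(\zeta_01_{W\setminus A})^\xi.$$

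This is a version of $\log E[e^U\mid N_A=\xi]$, defined for every $\xi$.

**Lemma 4:** *Suppose that $\ell(U)\le t$ and that $U$ depends only on the points in a set $Q$. If $x\in A$ is at distance at least $r\ge0$ from $Q$, then*

$$|T_AU(\xi+\delta_x)-T_AU(\xi)|\le t1_Q(x)+(e^t-1)\epsilon(r).$$

**Proof:** Put

$$z_U(x,\zeta,\xi)=\{\Xi_U(\zeta^x,\xi+\delta_x)/\Xi_U(\zeta,\xi)\}^{1/2}.$$

Since $v\ge0$, we have $0<z_U\le e^{t/2}$ and $0<z_0\le1$. The difference to be estimated is $2\log z_U-2\log z_0$.

Let $\zeta_s=(1-s)\zeta+s\zeta^x$. Termwise differentiation gives

$$\frac d{ds}\log\Xi_U(\zeta_s,\xi)=-\int_W\zeta(y)(1-e^{-v(y-x)})\,z_U(y,\zeta_s,\xi)^2\,dy.$$

Let $\|z_U\|$ be the $L_2$ norm of $(y,s)\mapsto z_U(y,\zeta_s,\xi)$ for the measure $\zeta(y)(1-e^{-v(y-x)})\,dy\,ds$ on $W\times[0,1]$. The $y$-marginal of this measure is at most $\Lambda$ times the law of $x+S_1$. Integrating over $s$ gives

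$$z_U(x,\zeta,\xi)=\exp\{u/2-\|z_U\|^2/2\}, \tag{14}$$

where $u=\log\{\Xi_U(\zeta^x,\xi+\delta_x)/\Xi_U(\zeta^x,\xi)\}$ satisfies $|u|\le t1_Q(x)$. The same identity holds for $z_0$, with $u=0$.

The function $w\mapsto e^{-w^2/2}$ has Lipschitz constant $e^{-1/2}$. Hence

$$|z_U-z_0|(x,\zeta,\xi)\le(e^{t/2}-1)1_Q(x)+e^{-1/2}\|z_U-z_0\|.$$

By Minkowski's inequality and induction on $k$, uniformly in $\zeta$ and $\xi$,

$$|z_U-z_0|(x,\zeta,\xi)\le(e^{t/2}-1)\sum_{j=0}^{k-1}\gamma^jP(x+S_j\in Q)^{1/2}+\gamma^ke^{t/2}.$$

Let $k\to\infty$ and use Minkowski's inequality once more. For $x$ at distance at least $r$ from $Q$, this gives

$$\|z_U-z_0\|\le\Lambda^{-1/2}(e^{t/2}-1)\epsilon(r).$$

Also $\|z_U\|+\|z_0\|\le\Lambda^{1/2}(e^{t/2}+1)$. The lemma follows on taking logarithms in (14). □

**Lemma 5:** *Fix finitely many sets $A_i\subset W$, numbers $\beta_i\ge0$, and $\tau>0$. For functions $\varphi_i$ of $N_{A_i}$, write $U=\sum_i\beta_i\varphi_i$ and $L=\max_i\ell(\varphi_i)$. Suppose there is a $\chi<1$ such that $\max_i\ell(T_{A_i}U)\le\chi L$ whenever $L\le\tau$. Then, whenever $L\le\tau$,*

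$$J(\varphi):=\log Ee^U-\sum_i\beta_i\log Ee^{\varphi_i}\le0.$$

**Proof:** Let $\tilde P$ have density $e^U/Ee^U$, and let $\mathcal H=\tilde EU-\log Ee^U$ be its relative entropy. The log-density of $N_{A_i}$ under $\tilde P$ is $\psi_i=T_{A_i}U-\log Ee^U$.

Jensen's inequality gives $\tilde E\varphi_i-\log Ee^{\varphi_i}\le\tilde E\psi_i$. It also gives $\tilde Eg-\mathcal H\le\log Ee^g$ for $g=\sum_i\beta_i\psi_i$. Since $Ee^{\psi_i}=1$,

$$J(\varphi)\le\sum_i\beta_i\tilde E\psi_i-\mathcal H\le J(\psi).$$

So the map $\varphi\mapsto\psi$ does not decrease $J$, while its iterates have $L\to0$. Adding constants to the $\varphi_i$ leaves $J$ unchanged, and $|\varphi_i-\varphi_i(\emptyset)|\le LN(W)$. By dominated convergence, $J$ tends to $0$ along the iteration. □

We apply Lemma 5 in two ways.

First take a packing and $\beta_i=w_i/\kappa$. Then $\ell(U)\le L/\kappa$. By Lemma 4 and convexity, the hypothesis of Lemma 5 holds provided that

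$$\chi=\frac1\kappa+\epsilon(0)\,\frac{e^{\tau/\kappa}-1}\tau<1. \tag{15}$$

For $\kappa>1+\epsilon(0)$, this is true when $\tau$ is small. For $\kappa=\kappa'$, it is true with $\tau=1$, because $e^{1/\kappa'}-1\le1/(\kappa'-1)$.

Next take two sets at distance at least $r>0$, with $\beta_1=\beta_2=1/\kappa$. Then

$$T_{A_1}U=\varphi_1/\kappa+T_{A_1}(\varphi_2/\kappa),$$

and symmetrically for $A_2$. Lemma 4 gives (15) with $\epsilon(r)$ in place of $\epsilon(0)$. So any $\kappa>1+\epsilon(r)$ is admissible for small $\tau$.

We now pass to infinite volume. Given the points outside a cube $W\supset\bigcup_iA_i$, the process in $W$ is Gibbs with an activity function bounded by $\lambda$. So $J(\varphi)\le0$ holds conditionally, for all $\varphi_i$ with oscillation at most $\tau$. Let $W\uparrow\mathbf R^d$. Reverse martingale convergence and tail triviality give the unconditional inequality. This proves (6).

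Finally, put $\varphi_i=sf_i$ with $f_i$ bounded, and expand to second order at $s=0$. We obtain

$$Var\Big(\sum_i\beta_if_i\Big)\le\sum_i\beta_iVar(f_i).$$

In the first case this is (3). In the second, taking unit variances, it gives $Corr(f_1,f_2)\le\kappa-1$. Let $\kappa$ decrease to $1+\epsilon(0)$ and $1+\epsilon(r)$ respectively. Approximation in $L_2$ extends the bounds to unbounded functions and, for $\rho^*$, to unbounded sets. □

### Proof of Theorem 4

*(a)* Partition $Y$ into finitely many Borel sets $Y_j$ of diameter at most $\eta$, discarding null sets. Choose $y_j$ uniformly in $Y_j$, independently of the data. Put

$$B^\eta=B+[-\eta,\eta]^d,\qquad w_j=|Y_j|/|B^\eta|.$$

If $x\in B+y_j$, then $Y_j\subset x-B^\eta$. So the sets $B+y_j$ with weights $w_j$ form a packing. Its total weight $m_\eta=|Y|/|B^\eta|$ tends to $m$ as $\eta\to0$.

Given the data, $m_\eta^{-1}\sum_jw_jh(B+y_j)$ has mean $\bar h$. Jensen's inequality and (3) give $Var(\bar h)\le\kappa\,Var\,h(B)/m_\eta$. Letting $\eta\to0$ proves the first bound.

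For the second, put $x=\|\bar t^{\,2}\|_2$, $u^2=\theta_bVar(\bar t)$ and $w^2=Var(\overline{t^2})$. Since $\bar t^{\,2}\le\overline{t^2}$,

$$x^2\le\theta_bE\bar t^{\,2}+E[\bar t^{\,2}(\overline{t^2}-\theta_b)]\le u^2+xw.$$

Thus $x\le u+w$, and

$$E(\hat\theta-\theta_b)^2\le(u+2w)^2\le5\{\theta_bVar(\bar t)+Var(\overline{t^2})\}. \tag{16}$$

Now apply the first bound to $t$ and to $t^2$.

*(b)* Use the same packing in (6) with the functions $s\,h(B+y_j)$, where $0\le s\le1$. Jensen's inequality and Hoeffding's lemma give

$$E\exp\{ms(\bar h-Eh(B))/\kappa'\}\le\exp\{ms^2/(8\kappa')\}.$$

Apply Markov's inequality with $s=4x$, and repeat the argument for $1-h$.

*(c)* The conditional mean $E[h(B+y)\mid N]$ is the replicate of a statistic of $N$ alone. So (a) gives $Var\,E[\bar h\mid N]\le\kappa\,Var\,h(B)/m$.

As in Politis and Sherman (2001), write $E\,Var(\bar h\mid N)$ as an average of expected conditional covariances. Pairs of regions at distance less than $b$ contribute at most $Var\,h(B)$ times the proportion (9). For the other pairs, the covariance inequality for strong mixing (Doukhan, 1994, Section 1.2.2) applies conditionally on $N$. After taking expectations it gives the bound $8\alpha_Z(b;b^d)^{\delta/(2+\delta)}\|h(B)\|_{2+\delta}^2$. This proves the displayed inequality.

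Under (2) and bounded moments of order $2+\delta$, it follows that $Var(\bar h)\to0$. With bounded moments of $t$ of order $4+\delta$, this applies to both $t$ and $t^2$. Then (16) gives the $L_2$ consistency of $\hat\theta$. □
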